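# What Two-Sided $p$-Values Forget: A Fourth-Power Law under Weak Correlation and the Limits of $z$-Value Adaptive Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures such as ZAP gain power by keeping the signs of $z$-values, and their finite-sample false discovery rate (FDR) guarantee assumes independence. We show that the signs can carry nearly all the dependence among Gaussian $z$-values. If the correlation matrix $(\rho_{ij})$ has eigenvalues in $[4/5,6/5]$, the total variation distance between the null two-sided $p$-values and independent uniforms has order $\min\{1,(\sum_{i<j}\rho_{ij}^4)^{1/2}\}$, with constants free of the number of tests $m$. The corresponding formula for $z$-values has second powers. The upper bound holds with an extra factor $\log m$ if the eigenvalues are only assumed to be at least $3/4$. We then construct global nulls under which finite-sample ZAP, with a permitted update rule and high-dimensional covariates, has FDR tending to one, although the $p$-values are asymptotically independent in total variation. With sparse signals and arbitrarily weak fixed correlation, the same construction gives a $z$-value procedure full power while every $p$-value procedure is asymptotically trivial.

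## 1. Introduction

Side information is now a routine ingredient of large-scale testing. Methods such as AdaPT (Lei and Fithian, 2018) use covariates to vary the $p$-value threshold across hypotheses. For two-sided tests, Sun and Cai (2007) showed that forming $p$-values wastes the information in the signs. Leung and Sun (2021) observed that it can also erase the interaction between statistics and covariates. Their finite-sample ZAP procedure keeps the signs and, under independence, controls the FDR however its working model is chosen.

This leaves two questions. How large can the value of the signs be? And is the guarantee for ZAP as stable as that for $p$-value methods when independence is only approximate? Both depend on how much dependence survives the reduction to $p$-values.

For Gaussian $z$-values, the distance from independence is governed by $\sum\rho_{ij}^2$ (Devroye, Mehrabian and Reddad, 2018). It is classical that even functions of two such variables have correlation $O(\rho_{ij}^2)$, and Hermite expansions of this kind describe empirical distribution functions (Azriel and Schwartzman, 2015). An adaptive procedure, however, can react to the entire joint law.

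Closest to our question, Zhang (2026b, Appendix C.3) expands the joint law of the absolute values when all correlations are very small, and finds that averaging over signs cancels the linear term. Related second-moment calculations treat random matrices in spin glasses (Aizenman, Lebowitz and Ruelle, 1987) and phase retrieval (Mondelli and Montanari, 2019). We know of no earlier dimension-free bound of the correct order for general deterministic matrices with spectrum in a fixed neighbourhood of one.

On the testing side, Dobriban (2026) and Lei (2026) show that Gaussian correlation can invalidate the Benjamini–Hochberg (BH) procedure for two-sided tests. Zhang (2026a) shows that common factors can drive the FDR of mirror thresholds close to one. In our example ZAP fails while all eigenvalues tend to one and no test based on the $p$-values can detect the dependence.

Our main contribution is a fourth-power law for the joint distribution of the $p$-values. We use it to separate $z$-value from $p$-value methods in both validity and power. Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

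## 2. Problem Formulation

### 2.1 The model

The covariates $X_1,\dots,X_m$ are held fixed, $m\ge2$, and
$$Z\sim\mathcal N(\mu,\Sigma),$$
where $\Sigma=(\rho_{ij})$ is a nonsingular correlation matrix. Let $\mathcal H_0=\{i:\mu_i=0\}$, let $\mathcal H_1$ be its complement, and put $P_i=2\Phi(-|Z_i|)$. A *$p$-value procedure* sees $Z$ only through the $P_i$. It may be randomized and may know $\Sigma$. With $R$ rejections, of which $V$ are false,
$$\mathrm{FDR}=\mathbb E\frac{V}{R\vee1},\qquad \mathrm{TPR}=\mathbb E\frac{R-V}{|\mathcal H_1|\vee1}.$$

We write $\|\cdot\|$ for the operator norm. Let $\varrho_i$ be the multiple correlation of $Z_i$ with all other coordinates, so that $\varrho_i^2=1-1/(\Sigma^{-1})_{ii}$. For null $i$, let $\tau_i$ be its multiple correlation with $Z_{\mathcal H_1}$, taken as zero if $\mathcal H_1$ is empty. Define
$$\Delta=\sum_{i<j,\ i,j\in\mathcal H_0}\rho_{ij}^4+\sum_{i\in\mathcal H_0}\tau_i^4 .$$

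Let $\mathbb P$ be the law of $(P_{\mathcal H_0},Z_{\mathcal H_1})$. Let $\mathbb Q$ be the law obtained by replacing the null $p$-values with independent uniforms that are independent of $Z_{\mathcal H_1}$. We write $\mathrm{TV}$, $\mathrm{KL}$ and $\chi^2$ for the total variation, Kullback–Leibler and chi-square divergences of $\mathbb P$ from $\mathbb Q$.

### 2.2 Masking procedures

Finite-sample ZAP pairs $U_i=\Phi(Z_i)$ with its reflection about $1/4$ if $U_i\le1/2$, and about $3/4$ otherwise. Call $i$ *outer* if $U_i\notin[1/4,3/4]$, and *inner* otherwise. The pair reveals the sign of $Z_i$. AdaPT instead pairs $P_i$ with $1-P_i$, and $i$ is outer if $P_i<1/2$.

Both procedures use masked sets $\mathcal M_0\supset\mathcal M_1\supset\cdots$, with $\mathcal M_0$ determined by the covariates and the pairs. Only the unordered pair of a masked hypothesis is visible. Let $R_t$ and $A_t$ count the outer and inner members of $\mathcal M_t$. At the first step with
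$$\frac{1+A_t}{R_t\vee1}\le\alpha,\tag{2.1}$$
the outer members are rejected. Here $\alpha\in(0,1)$. If there is no such step, nothing is rejected.

The update rule chooses $\mathcal M_{t+1}$ from the covariates, the visible data and the two counts. With distinct covariates, thresholding functions can realize any such choice. We call a rule *count-free* if it does not use the counts. The update recommended by Leung and Sun is count-free. Their Theorem 3.2 gives $\mathrm{FDR}\le\alpha$ for every rule under independence.

### 2.3 Information loss with and without independence

In the independent mixture model of Leung and Sun, the signs have limited value to an oracle. Take a covariate-dependent rejection region with marginal FDR at most $\alpha$, and unite it with its mirror image. This at most doubles the expected number of false rejections and loses no true ones. The resulting $p$-value rule has marginal FDR at most $2\alpha/(1+\alpha)$. The following example will behave very differently.

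**Example 2.1.** Let $m=2n\ge6$. Let $H$ be the orthogonal Hartley matrix,
$$H_{jl}=n^{-1/2}\{\cos(2\pi jl/n)+\sin(2\pi jl/n)\},$$
whose entries satisfy $H_{jl}^2\le2/n$. For $i\le n$, let $X_i$ be the $i$th basis vector of $\mathbb R^n$ and $X_{n+i}$ the $i$th row of $H$. Set
$$Z_i=\mu_i+\sqrt\varrho\,X_i^T\gamma+\sqrt{1-\varrho}\,\varepsilon_i,$$
where $\gamma$ and $\varepsilon$ are independent standard Gaussian vectors. Then
$$\Sigma-I=\varrho\begin{pmatrix}0&H^T\\H&0\end{pmatrix},\qquad \|\Sigma-I\|=\varrho,\qquad \sum_{i<j}\rho_{ij}^2=n\varrho^2,\qquad \sum_{i<j}\rho_{ij}^4\le2\varrho^4 .$$
Every null $z$-value is exactly $\mathcal N(0,1)$ given the covariates.

## 3. The Fourth-Power Law and Its Consequences

### 3.1 The joint law of the $p$-values

**Theorem 3.1 (Fourth-power law).** *There is an absolute constant $c>0$ such that, for all $m$, all $\mu$ and all $\Sigma$ with $\|\Sigma-I\|\le1/5$,*
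$$\mathrm{KL}\le\log(1+\chi^2)\le64\Delta,\qquad c\min(1,\sqrt\Delta)\le\mathrm{TV}\le\sqrt{32\Delta}.$$

In this class, therefore, $\mathrm{TV}\to0$ if and only if $\Delta\to0$. Under the global null with correlations of common magnitude $\rho$, the condition is $\rho=o(m^{-1/2})$. For the $z$-values it is $\rho=o(m^{-1})$.

The proof writes $1+\chi^2$ as an average of inverse determinants over sign matrices. We bound that average by Gaussian elimination, choosing each pivot according to the signs already exposed.

The chi-square divergence is infinite once an eigenvalue reaches $2$, so common factors need a different argument.

**Theorem 3.2 (Large eigenvalues).** *Assume the global null and $\max_i\varrho_i\le1/2$. Let $\kappa$ be the smallest eigenvalue of $\Sigma$, and let $B=(\rho_{ij}^2\mathbf 1\{i\ne j\})$. Then*
$$\mathrm{TV}\le1100\,\kappa^{-1}\sqrt\Delta\,\log m .$$
*If also $\|B\|\le\kappa/(720\log m)$, then $\mathrm{KL}\le4000\,\Delta/\kappa^2$.*

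The condition on the $\varrho_i$ holds whenever $\kappa\ge3/4$.

### 3.2 Finite-sample guarantees

**Theorem 3.3 (Stability of $p$-value procedures).** *Suppose $\|\Sigma-I\|\le1/5$.*

*(a) A $p$-value procedure with FDR at most $\alpha$ under $\mathbb Q$ has $\mathrm{FDR}\le\alpha+\sqrt{32\Delta}$.*

*(b) For AdaPT with any update rule and any $r\ge1$,*
$$\mathbb E\frac{V}{R\vee r}\le\alpha+\sqrt{\frac{8(1+64\Delta)}{r}} .$$
*Under the global null, $\mathbb ER\le8(1+64\Delta)/(1-\alpha)^2$.*

Part (a) covers BH and AdaPT. Part (b) remains informative when $\Delta$ is large, provided the number of rejections is much larger. Neither part has an analogue for ZAP.

**Theorem 3.4 (Breakdown of finite-sample ZAP).**

*(a) If $\varrho_i\le\varrho<1$ for every null $i$, and in particular if $\|\Sigma-I\|\le\varrho$, then ZAP with any count-free rule satisfies*
$$\mathrm{FDR}\le\alpha\,m^{\varrho/(1-\varrho)}+(\pi\log m)^{-1/2}.$$

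*(b) Fix $\lambda>0$ and let $\varrho=\lambda/\log m$. There are models with $\|\Sigma-I\|=\varrho$, and count-free rules, for which $\mathrm{TV}\le8\varrho^2$ for large $m$ and*
$$\mathrm{FDR}\longrightarrow\min(1,\alpha e^\lambda).$$
*If $\alpha e^\lambda>1$, all hypotheses can be taken null.*

*(c) Fix $\varrho\in(0,1/5]$ and take $\mu=0$ in Example 2.1. With probability tending to one, ZAP with a suitable count-free rule rejects at least $c(\alpha,\varrho)m$ hypotheses, where $c(\alpha,\varrho)>0$. Every version of AdaPT has $\mathbb ER=O(1)$.*

Parts (a) and (b) determine the worst-case limiting FDR over count-free rules exactly. The worst case is attained in models where every $p$-value procedure valid under independence has FDR at most $\alpha+o(1)$.

The rule in (b) and (c) is simple. It unmasks half the data and regresses those $z$-values on their covariates by least squares. It then keeps hypotheses whose fitted value and outer $z$-value are both large and positive.

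### 3.3 Power

**Theorem 3.5 (Complete information loss).** *In Example 2.1, fix $\varrho\in(0,1/5]$, $\vartheta\in(0,1)$ and $r$ with $(1-\varrho^2)\vartheta<r<\vartheta$. Independently of one another and of the noise, let the $\mu_i$ be $0$ with probability $1-m^{-\vartheta}$, and otherwise $\pm\sqrt{2r\log m}$ with equal probabilities.*

*(a) There is a $z$-value procedure with $\mathrm{FDR}\to0$ and $\mathrm{TPR}\to1$.*

*(b) Uniformly over all $p$-value procedures, $\mathrm{TPR}\le\mathrm{FDR}+o(1)$.*

Thus even a $p$-value oracle does asymptotically no better than rejecting everything with probability $\alpha$. The factor-of-two comparison in Section 2.3 fails under arbitrarily weak fixed correlation.

Part (a) uses the innovated transform of Hall and Jin (2010). The content of the theorem is part (b): no use of the $p$-values can imitate that transform.

## 4. Discussion

Reducing to two-sided $p$-values removes most of the dependence when correlation is weak and diffuse. This can cost an informed analyst all power, and it protects an analyst who wrongly assumes independence.

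Our results have three limits. First, Theorem 3.4 concerns the freedom to choose the update rule, and its examples have high-dimensional covariates. It does not show that the default beta-mixture fit fails with a few covariates, and it says nothing about asymptotic ZAP. Second, we have not determined whether the logarithm in Theorem 3.2 is necessary. Third, the numerical constants, including $1/5$, have not been optimized.

## References

- Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*
- Aizenman, M., Lebowitz, J. and Ruelle, D. (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*
- Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *JASA.*
- Barber, R., Candès, E. and Samworth, R. (2020). Robust inference with knockoffs. *Ann. Statist.*
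- Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
- Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.*
- Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *GAFA.*
- Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.
- Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. *JRSS B.*
- Leung, D. and Sun, W. (2021). ZAP: $Z$-value adaptive procedures for false discovery rate control with side information. arXiv:2108.12623.
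- Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*
- Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*
- Sun, W. and Cai, T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *JASA.*
- Zhang, X. (2026a). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
- Zhang, X. (2026b). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.

## Appendix A. A determinant inequality

In Appendices A–C, $D=\operatorname{diag}(s)$ has independent uniform signs on its diagonal. Other auxiliary notation is local to each appendix.

**Lemma A.1.** *If $T$ is symmetric and $\|T\|\le1/4$, then*
$$\mathbb E\det(I-TD)^{-1}\le e^{\Psi(T)},\qquad \Psi(T)=4\sum_iT_{ii}^2+8\sum_{i\ne j}T_{ij}^4 .$$

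*Proof.* We induct on the dimension. Dimension zero is trivial.

*Eliminating one coordinate.* Fix $k$. Write $q=q_k=T_{kk}$, let $t=(T_{ik})_{i\ne k}$, and let $T_{-k}$ be $T$ without row and column $k$. The Schur complement formula gives
$$\det(I-TD)=(1-qs_k)\det(I-T'D_{-k}),\qquad T'=T_{-k}+\theta tt^T,\qquad \theta=\frac{s_k}{1-qs_k}.$$
Given a vector $x$, put $y=\theta t^Tx$. Listing coordinate $k$ first, we have $T(y,x)=(s_ky,T'x)$. Hence $y^2+|T'x|^2\le(y^2+|x|^2)/16$. Thus $\|T'\|\le1/4$, and the induction hypothesis applies to $T'$.

*The change in $\Psi$.* Let $\Gamma_{ij}=T_{ij}^2\mathbf 1\{i\ne j\}$. Its row sums, and hence its norm, are at most $1/16$. Define
$$\gamma_k=\sum_i\Gamma_{ik}^2,\quad u_k=\sum_i\Gamma_{ki}T_{ii},\quad v_k=\sum_{i\ne j;\ i,j\ne k}T_{ij}^3t_it_j,\quad w_k=(\Gamma^3)_{kk}.$$
Use $(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4$, together with $|\theta|\le4/3$ and $\gamma_k\le4^{-4}$. With $\ell=8u_k+32v_k$,
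$$\begin{aligned}\Psi(T')-\Psi(T)&\le-4q^2-16\gamma_k+4\theta^2\gamma_k+64\theta^2w_k+24\theta^4\gamma_k^2+\theta\ell\\&\le-4q^2-8.5\gamma_k+114w_k+\theta\ell .\end{aligned}$$

Put $p=(1-q^2)^{-1}\le16/15$. Then $\theta=p(s_k+q)$ and $(1-qs_k)^{-1}=p(1+qs_k)\le e^{pq^2+qs_k}$. Since $\cosh x\le e^{x^2/2}$,
$$\mathbb E\frac{e^{\theta\ell}}{1-qs_k}\le\exp\{pq^2+pq\ell+\tfrac12(q+p\ell)^2\}\le e^{3q^2+2\ell^2}.$$
It follows that $\mathbb E\det(I-TD)^{-1}\le e^{\Psi(T)+\epsilon_k}$ for every $k$, where
$$\epsilon_k=-q_k^2-8.5\gamma_k+114w_k+256u_k^2+4096v_k^2 .$$

*Choosing the pivot.* Let $G=\sum_k\gamma_k=\|\Gamma\|_F^2$. The bound on $\|\Gamma\|$ gives
$$\sum_ku_k^2\le\frac1{256}\sum_kq_k^2,\qquad \sum_kw_k=\operatorname{tr}\Gamma^3\le\frac G{16}.$$
By Cauchy–Schwarz,
$$v_k^2\le\Big(\sum_{i,j}\Gamma_{ij}\Gamma_{ik}\Big)\Big(\sum_{i,j}\Gamma_{ij}^2\Gamma_{jk}\Big)\le\frac1{256}\sum_j\gamma_j\Gamma_{jk},$$
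so $\sum_kv_k^2\le G/4096$. Therefore $\sum_k\epsilon_k\le(-8.5+7.125+1)G\le0$. Some $k$ has $\epsilon_k\le0$, which completes the induction. ∎

## Appendix B. Proof of the fourth-power law

### B.1 Upper bounds

Partition $\Sigma$ by $\mathcal H_0$ and $\mathcal H_1$, and put
$$\xi=\Sigma_{11}^{-1/2}(Z_{\mathcal H_1}-\mu_{\mathcal H_1}),\quad \Lambda=\Sigma_{01}\Sigma_{11}^{-1/2},\quad K=\Lambda\Lambda^T,\quad A_0=\Sigma_{00}-I.$$
Then $K_{ii}=\tau_i^2$ and $\|K\|\le1/20$. The vector $(Z_{\mathcal H_0},\xi)$ has covariance $I+\tilde A$, where
$$\tilde A=\begin{pmatrix}A_0&\Lambda\\\Lambda^T&0\end{pmatrix},\qquad\|\tilde A\|<1/2 .$$
Let $L$ be its density relative to the standard Gaussian law, and let $\tilde D=\operatorname{diag}(D,I)$. Discarding the null signs averages the likelihood ratio, so $d\mathbb P/d\mathbb Q=\bar L(x)=\mathbb E_sL(\tilde Dx)$.

For symmetric $E,E'$ of norm below one, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+E)$ and $\mathcal N(0,I+E')$ have inner product $\det(I-EE')^{-1/2}$ under $\mathcal N(0,I)$. Taking $E=\tilde A$ and $E'=\tilde D\tilde A\tilde D$ gives
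$$1+\chi^2=\mathbb E\{\det(I-\tilde A\tilde D)\det(I+\tilde A\tilde D)\}^{-1/2}.$$

By Schur complements, $\det(I\mp\tilde A\tilde D)=\det(I-T_\pm D)$ with $T_\pm=K\pm A_0$. Both matrices $T_\pm$ have norm at most $1/4$. Cauchy–Schwarz, Lemma A.1 and the inequality $(x+y)^4+(x-y)^4\le8(x^4+y^4)$ give
$$\log(1+\chi^2)\le\frac{\Psi(T_+)+\Psi(T_-)}2\le4\sum_i\tau_i^4+32\sum_{i\ne j}(K_{ij}^4+\rho_{ij}^4),$$
where the sums run over nulls. Since $\sum_jK_{ij}^4\le\{(K^2)_{ii}\}^2\le\tau_i^4/400$, the right side is at most $64\Delta$. Jensen's and Pinsker's inequalities give the other upper bounds.

### B.2 Lower bound

Let $h(z)=(z^2-1)/\sqrt2$. Jointly Gaussian standard variables $G,G'$ with correlation $\rho$ satisfy $\mathbb Eh(G)h(G')=\rho^2$. Omitting terms with $\tau_i=0$, define
$$F=\sum_{i<j}\rho_{ij}^2h(Z_i)h(Z_j)+\sum_i\tau_i^2\,h(Z_i)\,h\big((\Lambda\xi)_i/\tau_i\big),$$
again with sums over nulls. The products are centered and orthonormal under $\mathbb Q$, so $\mathbb E_{\mathbb Q}F^2=\mathbb E_{\mathbb P}F=\Delta$.

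Gaussian hypercontractivity gives $\|F\|_4\le9\|F\|_2$ for polynomials of degree four. Hölder's inequality under $\mathbb Q$ then yields
$$\Delta=\mathbb E_{\mathbb Q}F(\bar L-1)\le\|F\|_4\|\bar L-1\|_1^{1/2}\|\bar L-1\|_2^{1/2}\le9\sqrt\Delta\,(2\,\mathrm{TV})^{1/2}(\chi^2)^{1/4}.$$
If $\Delta\le1/64$, then $\chi^2\le e^{64\Delta}-1\le110\Delta$, and so $\mathrm{TV}\ge\sqrt\Delta/1700$.

If $\Delta>1/64$, replace each null $Z_i$ by $tZ_i+\sqrt{1-t^2}\,\varepsilon_i$, using fresh Gaussian noise. This is a Markov kernel on the $p$-values that preserves $\mathbb Q$, so it cannot increase TV. Nor does it increase $\|\Sigma-I\|$. By continuity, some $t\in(0,1)$ gives $\Delta=1/64$, and the previous case applies. This proves Theorem 3.1. ∎

## Appendix C. Proof for large eigenvalues

We bound how well the absolute values predict products of two signs. The argument is in the spirit of information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020), although the conditionally independent observations used there are not available here.

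Write $A=\Sigma-I$, $\beta=\|B\|$ and $b=\|B\|_F=\sqrt{2\Delta}$. We may assume $b>0$. If $\beta>\kappa/(720\log m)$, the asserted TV bound exceeds one. Otherwise it follows from the KL bound by Pinsker's inequality. So assume $\beta\le\kappa/(720\log m)$.

### C.1 Posterior sign correlations

For $1\le t\le1+\kappa/5$, let $\Sigma_t=I+tA$. Then $\Sigma_t\succeq\frac45\Sigma$. Hence each coordinate of $Z\sim\mathcal N(0,\Sigma_t)$ has conditional variance at least $\frac45\cdot\frac34=\frac35$ given the others.

Let $Y=DZ$, with density $p_t$, and define
$$M_{ij}(y)=\mathbb E[s_is_j\mid Y=y],\qquad C_{ij}(t)=\mathbb EM_{ij}(Y)^2 .$$
Note that $C_{ii}=1$. The posterior weights are proportional to $\exp(-y^TD\Sigma_t^{-1}Dy/2)$. Thus $M_{ij}$ is bounded and its derivatives grow polynomially, which justifies the integrations by parts below.

Say that $f$ has *parity $(k,j)$* if $f(Dy)=s_ks_jf(y)$ for all $s$. For such $f$,
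$$\mathbb Ef(Z)=\mathbb E[M_{kj}(Y)f(Y)],\qquad|\mathbb Ef(Z)|^2\le C_{kj}\,\mathbb Ef(Z)^2.\tag{C.1}$$
The function $M_{ij}$ has parity $(i,j)$, so $\mathbb EM_{ij}(Z)=C_{ij}$.

Each $\mathcal N(0,D\Sigma_tD)$ density solves $2t\,\partial_tp=-\operatorname{div}(\nabla p+yp)$. By linearity, so do $p_t$ and $p_tM_{ij}$. Differentiating $C_{ij}=\int(p_tM_{ij})^2/p_t$ and integrating by parts gives
$$tC_{ij}'=\mathbb E|\nabla M_{ij}(Y)|^2=\mathbb E|\nabla M_{ij}(Z)|^2.\tag{C.2}$$

### C.2 A differential inequality

Fix $i\ne j$. With $\phi$ the standard normal density, set
$$g(y)=\phi(y_i)^{-1}\int_{y_i}^\infty M_{ij}(y_{-i},z)\phi(z)\,dz .$$
Then $y_ig-\partial_ig=M_{ij}$. Since $M_{ij}$ is odd in $y_i$, the function $g$ is bounded and even in $y_i$. For $k\ne i$, the derivative $\partial_kg$ has parity $(k,j)$. Gaussian integration by parts gives
$$C_{ij}=t\sum_{k\ne i}\rho_{ik}\,\mathbb E\partial_kg(Z).\tag{C.3}$$

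We claim that, for $k\ne i$,
$$\mathbb E\{\partial_kg(Z)\}^2\le3\pi\,\mathbb E\{\partial_kM_{ij}(Z)\}^2.\tag{C.4}$$
Condition on $Z_{-i}$. Both squares are even in $Z_i$. The density of $|Z_i|$ is proportional to $\omega(z)=e^{-z^2/(2v)}\cosh(\nu z/v)$ for some $\nu$ and some $v\ge3/5$. For $z,u\ge0$,
$$\partial_kg(z)=\int_0^\infty\partial_kM_{ij}(z+u)\,e^{-zu-u^2/2}\,du,\qquad\omega(z)\le\omega(z+u)\,e^{\frac53(zu+u^2/2)} .$$
By Minkowski's inequality, this integral operator has norm at most $\int_0^\infty e^{-u^2/12}du=\sqrt{3\pi}$ on $L^2(\omega)$. This proves (C.4).

Combining (C.1)–(C.4) with Cauchy–Schwarz,
$$C_{ij}^2\le3\pi t^3(BC)_{ij}C_{ij}'\le18(BC)_{ij}C_{ij}' .$$
Let $x(t)^2=\sum_{i\ne j}C_{ij}^2$. The function $x$ is nondecreasing and at most $m$. Multiply the last inequality by $C_{ij}$, raise it to the power $2/3$, and sum using Hölder's inequality. This gives $x^2\le(18\|BC\|_F\,xx')^{2/3}$. Since $\|BC\|_F\le b+\beta x$,
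$$x^2\le18(b+\beta x)\,x'\qquad\text{wherever }x>0.$$

Let $t_1=1+\kappa/10$ and $x_1=x(t_1)$. If $x_1>0$, divide by $x^2$ and integrate over $[t_1,1+\kappa/5]$ to obtain
$$\kappa/180\le b/x_1+\beta\log(m/x_1).$$
One of the two terms is at least $\kappa/360$. If it is the second, then
$$x_1\le me^{-\kappa/(360\beta)}\le e^{-\kappa/(720\beta)}\le360\beta/\kappa.$$
In all cases, therefore, $x_1\le360b/\kappa$.

### C.3 From sign correlations to entropy

This step adapts the Stein kernel smoothing argument of Ledoux, Nourdin and Peccati (2015). Take $Y$ and $M$ at time $t_1$. Set $Y_1=t_1^{-1/2}Y+\sigma G$, where $G$ is an independent standard Gaussian vector and $\sigma^2=1-1/t_1\ge\kappa/11$. Then $Y_1$ has density $p_1$, and its relative entropy from $\mathcal N(0,I)$ equals KL.

Let $f(y)=\nabla\log p_1(y)+y$ and $\mathcal I=\mathbb E|f(Y_1)|^2$. Integrate by parts against $p_1$, then conditionally on $s$, and finally in $G$:
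$$\begin{aligned}\mathcal I&=\mathbb E[Y_1^Tf(Y_1)-\operatorname{div}f(Y_1)]=\mathbb E\sum_{i,j}A_{ij}s_is_j\,\partial_jf_i(Y_1)\\&=\sigma^{-1}\,\mathbb E\sum_{i,j}f_i(Y_1)A_{ij}M_{ij}(Y)G_j .\end{aligned}$$
Cauchy–Schwarz gives $\mathcal I\le\sigma^{-2}\sum_{i,j}B_{ij}C_{ij}(t_1)\le11bx_1/\kappa$. The Gaussian logarithmic Sobolev inequality states that $\mathrm{KL}\le\mathcal I/2$. Hence $\mathrm{KL}\le3960\Delta/\kappa^2$, which proves Theorem 3.2. ∎

## Appendix D. Proofs for the masking procedures

### D.1 Proof of Theorem 3.3

Part (a) follows from Theorem 3.1, because the false discovery proportion lies in $[0,1]$.

For (b), work first under $\mathbb Q$. Condition on all pairs, the non-null data and any external randomization. Label each null in $\mathcal M_0$ by $+1$ if it is outer and $-1$ if it is inner. These labels are independent and uniform.

List the labels in order of unmasking. Break ties by index, and put those never unmasked last, also by index. The next index in the list is determined by the earlier labels and the sum of all labels. The original labels can therefore be recovered from the list. So the reordering is a bijection of the cube, and the listed labels are again independent and uniform.

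Let $N$ be the number of inner masked nulls when rejection occurs, and set $N=0$ if nothing is rejected. Then $V-N$ is the sum of the last $V+N$ labels. For $\epsilon>0$, put
$$\Xi=\{\epsilon(V-N)-\epsilon^2(V+N)/2\}_+ .$$
Ville's inequality for the reversed list gives $\mathbb Q(\Xi\ge x)\le e^{-x}$, so $\mathbb E_{\mathbb Q}e^{\Xi/2}\le2$. The entropy inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}+\log\mathbb E_{\mathbb Q}e^F$ then gives $\mathbb E_{\mathbb P}\Xi\le2(1+64\Delta)$.

By (2.1), $N\le\alpha R$ and $V+N\le2R$. Hence
$$V\le(\alpha+\epsilon)R+\Xi/\epsilon.$$
Dividing by $R\vee r$, taking expectations and optimizing over $\epsilon$ proves the first bound. For the second, use $V=R$ and $\epsilon=(1-\alpha)/2$. ∎

### D.2 Proof of Theorem 3.4(a)

If $\|\Sigma-I\|\le\varrho$, then $\Sigma^{-1}\preceq(2I-\Sigma)/(1-\varrho^2)$, which gives $\varrho_i\le\varrho$. We now adapt the leave-one-out argument of Barber, Candès and Samworth (2020); see also Zhang (2026a, Lemma 1).

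For null $i$, the law of $Z_i$ given $Z_{-i}$ is $\mathcal N(\varrho_ig_i,1-\varrho_i^2)$, where $g_i$ is a standard Gaussian affine function of $Z_{-i}$. If $\varrho_i=0$, take $g_i=0$. The conditional density of $U_i$ at $\Phi(z)$ is proportional to
$$\exp\{(\varrho_ig_iz-\varrho_i^2z^2/2)/(1-\varrho_i^2)\}.$$

Let $z_i^\circ$ be the outer member of the pair on the $z$-scale. The inner member has the same sign and smaller magnitude, and the reflection preserves Lebesgue measure on the $u$-scale. On the event
$$G_i=\{g_iz_i^\circ\le(1+\varrho)\log m\},$$
the odds that $i$ is outer, given its pair and $Z_{-i}$, are therefore at most $m^{\varrho/(1-\varrho)}$.

We have $g_iZ_i\le(g_i+Z_i)^2/4$ and $\operatorname{Var}(g_i+Z_i)\le2(1+\varrho)$. So the probability that $G_i$ fails for some outer null is at most
$$2m\,\Phi(-\sqrt{2\log m})\le(\pi\log m)^{-1/2}.$$

Run ZAP with $Z_i$ replaced by $z_i^\circ$. Let $\delta_i$ indicate that this run rejects $i$, and let $N_i$ be its final inner count. Both depend only on the pair of $i$ and on $Z_{-i}$. By (2.1) and the bound on the odds,
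$$\mathrm{FDR}\le(\pi\log m)^{-1/2}+\alpha\,m^{\varrho/(1-\varrho)}\,\mathbb E\sum_{i\text{ inner}}\frac{\delta_i}{1+N_i}.$$

Suppose $i$ is inner and $\delta_i=1$. Then $i$ stays masked throughout its modified run. As the rule is count-free, that run has the same masked sets as the actual run. Its estimate (2.1) is $A_t/(R_t+1)$, so it stops no later than the actual run. Its stopping step is the first $t^*$ with $A_{t^*}\le\alpha(R_{t^*}+1)$, which does not depend on $i$.

Thus $1+N_i=A_{t^*}$, and there are at most $A_{t^*}$ such indices. The sum is at most one. ∎

### D.3 Proof of Theorem 3.4(b) and (c)

In Example 2.1 with $\mu=0$, least squares on the first block gives fitted values $g=H(Z_1,\dots,Z_n)^T$ for the second block. The pairs $(g_i,Z_{n+i})$ are independent and bivariate standard Gaussian with correlation $\varrho$. Their density relative to the product of their marginals is
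$$\ell(g,z)=(1-\varrho^2)^{-1/2}\exp\Big\{\frac{2\varrho gz-\varrho^2(g^2+z^2)}{2(1-\varrho^2)}\Big\}.$$
For $a\ge1$, let $J=[a,a+1]$. Its reflection $\check J\subset[0,1]$ has the same Gaussian mass, which we call $\pi_a$.

Start from the default thresholds $0.2$ and $0.8$, and use the following count-free rule.

1. Unmask the first block.
2. In the second block, keep $n+i$ masked only if $g_i\in J$ and $z_{n+i}^\circ\in J$.
3. Unmask everything.

Each block consists of independent standard Gaussians. So at steps $0$ and $1$ the estimate (2.1) tends to one in probability, and ZAP continues.

*Part (c).* For fixed $\varrho$, the ratio $\inf_{J\times J}\ell/\sup_{J\times\check J}\ell$ diverges as $a\to\infty$. Fix $a$ for which it exceeds $1/\alpha$. By the law of large numbers, with probability tending to one ZAP stops at step 2 and rejects a positive fraction of the hypotheses. The claim for AdaPT follows from Theorem 3.3(b), since $\Delta\le2\varrho^4$.

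*Part (b).* Fix $\eta\ge0$ with $e^\lambda+\eta>1/\alpha$. Append $k=\lfloor\eta\log m\rfloor$ independent non-nulls of mean $m$, with new distinct covariates, and keep them masked until step 3. Take $n=\lfloor(m-k)/2\rfloor$. A leftover coordinate, if there is one, is an independent null with its own covariate, unmasked at step 1.

These additions do not change the limits at steps 0 and 1. We still have $\Delta\le2\varrho^4$, so Theorem 3.1 gives $\mathrm{TV}\le8\varrho^2$ for large $m$.

Choose $a$ so that $n\pi_a^2=\log m$. Then $a^2/\log m\to1$. Consequently $\ell\to e^\lambda$ uniformly on $J\times J$, and $\ell\to1$ uniformly on $J\times\check J$. In probability,
$$R_2/\log m\to e^\lambda+\eta,\qquad A_2/\log m\to1 .$$
So ZAP stops at step 2 with probability tending to one, and $\mathrm{FDR}\to e^\lambda/(e^\lambda+\eta)$.

If $\alpha e^\lambda>1$, take $\eta=0$. Otherwise, let $\eta$ decrease to $1/\alpha-e^\lambda$ sufficiently slowly with $m$. ∎

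## Appendix E. Proof of the power separation

Write $w=m^{-\vartheta}$, $k=|\mathcal H_1|$, $\bar k=mw$ and $A=\Sigma-I$. Then $k/\bar k\to1$ in probability, and $A_{ij}^2\le1/m$.

### E.1 The $z$-value procedure

Since $A^2=\varrho^2I$, the coordinates of
$$W=(I-A)Z/\sqrt{1-\varrho^2}$$
have unit variance given $\mu$. Their mean vector is $(\mu-A\mu)/\sqrt{1-\varrho^2}$.

Given $\mathcal H_1$, each $(A\mu)_i$ is a sum of independent random signs whose squared coefficients total at most $2rk(\log m)/m$. Hoeffding's inequality and a union bound give $\|A\mu\|_\infty\to0$ in probability.

Choose $\vartheta'$ with $\vartheta<\vartheta'<r/(1-\varrho^2)$, and reject $i$ when $|W_i|>\sqrt{2\vartheta'\log m}$. On the event $\|A\mu\|_\infty\le1$, the conditional mean of $V$ is at most $m^{1-\vartheta'+o(1)}=o(\bar k)$. On the same event, each non-null is rejected with conditional probability tending to one uniformly. This proves Theorem 3.5(a).

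### E.2 The lower bound for $p$-values

Fix $\delta\in(0,1)$ and a $p$-value procedure. Let
$$\mathcal E=\{R-V\ge\delta(\bar k\vee R)\}.$$
We first bound its probability under the law $\mathbb P_I$ that has the same prior on $\mu$ but $\Sigma=I$.

Choose $r'>r$ with $2\sqrt{rr'}-r<\vartheta$, and put $z^*=\sqrt{2r'\log m}$. Let $S_1$ count the non-nulls with $|Z_i|>z^*$. Let $S_2$ count the rejected non-nulls with $|Z_i|\le z^*$. Then $R-V\le S_1+S_2$, and $S_1$ is binomial with mean $o(\bar k)$.

Given the $p$-values and the randomization, the non-null indicators are independent under $\mathbb P_I$. Those with $|Z_i|\le z^*$ have success probability at most
$$\frac{w}{1-w}\,m^{2\sqrt{rr'}-r}=o(1).$$
Any sum $S$ of independent Bernoulli variables satisfies $\Pr(S\ge x)\le e^{2\mathbb ES-x}$. Apply this to $S_1$ with $x=\delta\bar k/2$, and conditionally to $S_2$ with $x=\delta(\bar k\vee R)/2$. For large $m$, uniformly over procedures,
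$$\mathbb P_I(\mathcal E)\le2e^{-\delta\bar k/4}.$$

We now change measure. Given $\mu$, we have $\tau_i^2\le5k/(4m)$, so $\Delta=O(1+k^2/m)$. The relative entropy of $\mathcal N(0,\Sigma_{11})$ from $\mathcal N(0,I)$ is at most $\|\Sigma_{11}-I\|_F^2\le k^2/m$. By Theorem 3.1, the chain rule and data processing, the relative entropy of the true law of $(\mu,P_1,\dots,P_m)$ from $\mathbb P_I$ is
$$O(1+\mathbb Ek^2/m)=o(\bar k).$$
Data processing applied to the indicator of $\mathcal E$ now gives
$$\Pr(\mathcal E)\le\frac{o(\bar k)+\log2}{\delta\bar k/4-\log2}\longrightarrow0 .$$

Outside $\mathcal E$, and when $k\ge\bar k/2$, either the true positive proportion is below $2\delta$ or the false discovery proportion exceeds $1-\delta$. Therefore $\mathrm{TPR}\le\mathrm{FDR}+2\delta+o(1)$, uniformly over procedures. Letting $\delta\downarrow0$ proves Theorem 3.5(b). ∎
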